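\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\ba}{\bm{a}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{Convergence of LightTune: Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deployed model that corrects itself only after large errors is attractive for devices with little memory, and one would like to know that such errors become rare. Ali and Penna state a theorem to this effect for their forward-only fine-tuning method, LightTune. In this paper, we show that the theorem is false as stated, so no proof of it at full strength exists. A single neuron satisfies all of its assumptions and errs with probability $1/2$ at every step, while the claimed upper bound equals $0$. The theorem also fails with noise-free labels, at every depth of at least two and for all layer widths. We then give a short proof of a corrected bound under the original assumptions. It has one extra term, which compares the loss on the sample just used with the loss on the next one. When this term is nonpositive, the claimed inequality follows with its original constants, and its distribution-shift term improves from order $1/\sqrt N$ to order $1/N$ over $N$ steps. The error frequency tends to zero if and only if the extra term does.
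\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} predictors are often trained under one distribution and used under another. LightTune \cite{ali} responds to this mismatch by taking a forward-forward (FF) gradient step \cite{hinton} whenever the prediction error is at least a tolerance $\delta$. Its main theorem \cite[Theorem 1]{ali} asserts that, under stochastic gradient descent (SGD), the frequency of such errors over $N$ steps is $O(1/\sqrt N)$, and $O(1/N)$ when there is no mismatch.

The argument is that each update lowers a bounded loss by a fixed amount. However, the loss that is lowered belongs to the current sample, and an update on the next sample may undo the gain. Nothing in the assumptions prevents this from going on forever.

Our aim was a simpler proof of that theorem. We cannot give one, because the statement is false. We disprove it and prove a corrected statement instead.

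\textbf{Contributions}. We establish three results.\\
1) We give two counterexamples, each valid for every admissible learning rate (Theorem~\ref{thm:false}). The first starts at an exact minimizer of the offline loss. The second has noise-free labels and covers the architecture simulated in \cite{ali}.\\
2) We prove a corrected bound under the original assumptions (Theorem~\ref{thm:main}). The proof consists of a scalar Lipschitz estimate, one summation, and one use of Pinsker's inequality.\\
3) We show that the correction term determines whether the error frequency vanishes (Corollary~\ref{cor:iff}), and we give a gradient condition under which it can be removed (Corollary~\ref{cor:align}).

\textbf{Organization}. Section~\ref{sec:background} recalls the algorithm and earlier work. Section~\ref{sec:convergence} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:false} verifies the counterexamples, and Appendix~\ref{app:main} contains the remaining proofs.

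\section{Background and Related Work}
\label{sec:background}
We first fix notation, following \cite{ali} where possible.

\subsection{The FF Algorithm and LightTune}
Let $\sigma(p)=\max(p,0)$. The network has $L$ layers of widths $M_1,\dots,M_L$, and neuron $j$ of layer $l$ has parameter vector $\bth_{l,j}$, which includes its bias.
\begin{itemize}
\item \textbf{Forward Pass.} For features $\bm x$ and a label $y$ in a finite set $\mathcal Y$, put $\bm h_0=(\bm x,y)$. Layer $l$ has augmented input $\ba_l=(\bm h_{l-1},1)$ and outputs $h_l[j]=\sigma(\bth_{l,j}^\top\ba_l)$.

\item \textbf{Inference.} The prediction $\hat y$ is the label that maximizes the goodness $\|\bm h_L\|^2$. Ties are resolved by a fixed order of the labels, as in \cite[Algorithm 2]{ali}. All norms are Euclidean.

\item \textbf{Loss.} At step $t$, the features $\bm x^{(t)}$ are paired with the true label $y_+^{(t)}$ and with an incorrect label $y_-^{(t)}$. Under the current parameters $\bth^{(t)}$, these positive and negative samples give inputs $\ba_{\pm,l}^{(t)}$ to layer $l$. For a threshold $T>0$, completing the square in the loss of \cite{ali} gives
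\begin{align}
\cL_l^{(t)}(\bvt)&=\frac1{M_l}\sum_{j=1}^{M_l}\sum_{\pm}\varphi_\pm\bigl(\bvt_j^\top\ba_{\pm,l}^{(t)}\bigr),\\
\varphi_\pm(p)&=\bigl(\sigma(p)^2-T\mp2\bigr)^2-4 .
\end{align}
The functions $\varphi_\pm$ are continuously differentiable, with
\begin{equation}
\label{eq:phi}
\varphi_\pm'(p)=4\sigma(p)\bigl(\sigma(p)^2-T\mp2\bigr).
\end{equation}

\item \textbf{Update.} Let $e^{(t)}=e(\hat y^{(t)},y_+^{(t)})$ be the prediction error, and let $I^{(t)}$ be the indicator of $e^{(t)}\ge\delta$. LightTune with SGD sets, in every layer,
\begin{equation}
\bth_l^{(t+1)}=\bth_l^{(t)}-\alpha_f I^{(t)}\nabla\cL_l^{(t)}(\bth_l^{(t)}).
\end{equation}
\end{itemize}

\subsection{Related Work}
The closest work is \cite{ali} itself. We know of no other proof of its theorem and of no earlier correction. Four lines of research bear on our results.
\begin{enumerate}
\item \textbf{Error-driven Learning.} Mistake bounds for the perceptron depend on how well a comparator fits the data \cite{mohri}. Block and Levin \cite{block}, following Efron and Minsky--Papert, showed that its weights stay bounded even on nonseparable data. Our counterexamples exhibit the same coexistence of bounded weights and unending errors for the FF loss.

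\item \textbf{SGD with a Constant Step.} Summing a descent inequality is standard in smooth optimization \cite{nesterov}. Constant-step SGD converges under strong growth conditions, which tie sample gradients to their mean \cite{schmidt,vaswani}. Corollary~\ref{cor:align} adapts this idea to triggered updates.

\item \textbf{Online Stability.} Ross and Bagnell \cite{ross} and Saha, Jain, and Tewari \cite{saha} distinguish the loss on a sample before and after the learner has used it. Our correction term rests on the same distinction.

\item \textbf{FF Theory.} Wu, Liu, and Chen \cite{wu} bound the layer losses of FF in residual networks, up to a plateau attributed to simultaneous layer updates. Their result concerns training loss and does not count error-triggered updates.
\end{enumerate}
\textbf{Our Work.} We keep two ideas from \cite{ali}: charging each error to a decrease of the last-layer loss, and changing distributions by Pinsker's inequality. We need neither its Hessian computation nor its subdivision of a segment by activation patterns, and we change distributions only at the first step. No lemma of \cite{ali} is assumed.

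\section{Convergence of LightTune}
\label{sec:convergence}
We recall the hypotheses and the claim of \cite{ali}, and then state the counterexamples and the corrected theorem.

\subsection{Definitions and Assumptions}
Write $\bu^{(t)}=\nabla\cL_L^{(t)}(\bth_L^{(t)})$, and let $\mathcal F_t$ be the history up to and including the $t$-th positive sample.

\begin{assumption}[\textbf{ReLU Network}]
\label{as:relu}
The model is a network of the form described in Section~\ref{sec:background}.
\end{assumption}

\begin{assumption}[\textbf{Boundedness}]
\label{as:bounded}
At all times, the positive and negative samples have norm at most $B_z$, and $\|\bth_{l,j}^{(t)}\|\le B_\theta$ for all $l$ and $j$.
\end{assumption}

\begin{assumption}[\textbf{Data}]
\label{as:data}
Positive samples are i.i.d.\ with law $\cD_1$ offline and with law $\cD_2$ online.
\end{assumption}

\begin{assumption}[\textbf{Gradient Lower Bound}]
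\label{as:gradient}
For each $\delta>0$ there is $\gamma=\gamma_2(\delta)>0$ such that, for all $t$,
\[
\E\bigl[\|\bu^{(t)}\|^2\mid\mathcal F_t,\ e^{(t)}\ge\delta\bigr]\ge\gamma .
\]
\end{assumption}

As in the analysis of \cite{ali}, the online data are independent of the offline model $\bth^{(1)}$, and each negative label is drawn afresh from a fixed distribution given the true label. The constants of \cite{ali} are $B_0=B_z$, $B_l=\sqrt{M_l}B_\theta(B_{l-1}+1)$, $B_h=\max_{0\le l\le L}B_l$, and
\begin{equation}
\label{eq:rho}
\rho_L=8(3B_h^2+T+2)(B_h+1)^2/M_L .
\end{equation}
The constant $M$ bounds $|\cL_L^{(t)}(\bth_L^{(t)})|$ for all $t$. As the use of Pinsker's inequality in \cite{ali} requires, it does so also when the first sample is drawn from $\cD_1$. Expectations without a subscript refer to the online process.

\begin{definition}[\textbf{Losses and Error Count}]
Let $R(\bth)$ be the expected last-layer loss of the network $\bth$ on a fresh sample from $\cD_2$, and let $\cL_L^*=\inf_{\bth}R(\bth)$. Put
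\begin{align*}
A&=\E_{\cD_1}[\cL_L^{(1)}(\bth_L^{(1)})]-\cL_L^*, & D&=\KL(\cD_2\|\cD_1),\\
\ell_t&=\E[\cL_L^{(t)}(\bth_L^{(t)})], & S_N&=\sum_{t=1}^N\Pr(e^{(t)}\ge\delta).
\end{align*}
\end{definition}

\begin{claim}[\textbf{Theorem 1 of \cite{ali}}]
Under Assumptions \ref{as:relu}--\ref{as:gradient}, if $0<\alpha_f<1/\rho_L$, then for every $N\ge1$,
\begin{equation}
\label{eq:claim}
\frac{S_N}{N}\le\frac{2A}{\alpha_f\gamma N}+\frac{2M}{\alpha_f\gamma}\sqrt{\frac{2D}{N}} .
\end{equation}
\end{claim}

The following quantity is missing from \eqref{eq:claim}.

\begin{definition}[\textbf{Transfer Gap}]
The transfer gap over $N$ steps is
\begin{equation}
\Gamma_N=\sum_{t=1}^N\E\Bigl[\cL_L^{(t+1)}(\bth_L^{(t+1)})-\cL_L^{(t)}(\bth_L^{(t+1)})\Bigr].
\end{equation}
\end{definition}
Each summand compares the updated last layer on its next input and on the input it has just seen. It accounts both for the new sample and for any movement of the lower layers.

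\subsection{Preliminary Lemmas}
We use two lemmas. The first is proved in Appendix~\ref{app:main}, and the second is classical.

\begin{lemma}[\textbf{Local Smoothness}]
\label{lem:smooth}
Let Assumptions \ref{as:relu} and \ref{as:bounded} hold, and let $\bvt,\bvt'$ be last-layer parameters whose neurons have norm at most $B_\theta$. For every $t$, the function $f=\cL_L^{(t)}$ satisfies
\begin{equation}
\label{eq:taylor}
\bigl|f(\bvt')-f(\bvt)-\nabla f(\bvt)^\top(\bvt'-\bvt)\bigr|\le\frac{\rho_L}{2}\|\bvt'-\bvt\|^2
\end{equation}
and $\|\nabla f(\bvt)\|^2\le K:=\rho_L^2M_LB_\theta^2$.
\end{lemma}

\begin{lemma}[\textbf{Pinsker's Inequality} {\cite[Lemma 2.5]{tsybakov}}]
\label{lem:pinsker}
Probability measures $P,Q$ satisfy $\sup_E|P(E)-Q(E)|\le\sqrt{\KL(P\|Q)/2}$. Hence, if $|f|\le M$ almost surely under both,
\[
|\E_Pf-\E_Qf|\le M\sqrt{2\KL(P\|Q)} .
\]
\end{lemma}

\subsection{Counterexamples}
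Both examples confine the parameters to a bounded region in which the gradient is large at every error and the prediction is independent of the true label.

\begin{theorem}[\textbf{Failure of the Claim}]
\label{thm:false}
Let $T=9$, $B_z=2$, $B_\theta=4$, $e(\hat y,y)=|\hat y-y|$, and $0<\delta\le1$. In each case below, there are a distribution $\cD_1=\cD_2$ and an initial model such that, for every $\alpha_f\in(0,1/\rho_L)$, Assumptions \ref{as:relu}--\ref{as:gradient} hold and
\[
\Pr(e^{(t)}\ge\delta)=\tfrac12\qquad\text{for all }t\ge1 .
\]
\begin{enumerate}
\item[(a)] The network is one neuron, and the initial model is a global minimizer of the expected offline loss. The right side of \eqref{eq:claim} is $0$ for every $N$.
\item[(b)] The depth $L\ge2$, the widths, and the feature dimension are arbitrary, and the label is a function of the features. If $M_1\ge2$, some network of this shape within the bound $B_\theta$ makes no errors. The right side of \eqref{eq:claim} is $O(1/N)$.
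\end{enumerate}
\end{theorem}

Thus the Claim is false, as are Corollaries 1 and 2 of \cite{ali}, which assert that the average and the pointwise error probabilities vanish. Both examples have two labels, so uniform and hard negative sampling coincide on them.

\begin{remark}[\textbf{Where the Original Proof Fails}]
Step 4 of the proof in \cite[Appendix B]{ali} derives an estimate for $\bth_L^{(t)}$ from its independence of sample $t$. It then reuses the estimate for $\bth_L^{(t+1)}$, which is computed from that sample. For $\cD_1=\cD_2$, this amounts to setting $\Gamma_N=0$. In both examples, $\Gamma_N$ grows linearly in $N$, by Corollary~\ref{cor:iff} below.
\end{remark}

\subsection{Convergence Theorem}
The proof has three steps. 1) \textbf{One update}: the loss on the current sample falls by at least $\frac{\alpha_f}{2}I^{(t)}\|\bu^{(t)}\|^2$. 2) \textbf{Summation}: the expected decreases add up to exactly $\ell_1-\ell_{N+1}+\Gamma_N$. 3) \textbf{Endpoints}: $\ell_{N+1}\ge\cL_L^*$, and Pinsker's inequality compares $\ell_1$ with the offline loss.

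\begin{theorem}[\textbf{Corrected Bound under Distribution Shift}]
\label{thm:main}
Under Assumptions \ref{as:relu}--\ref{as:gradient}, if $0<\alpha_f<1/\rho_L$, then for every $N\ge1$,
\begin{equation}
\label{eq:main}
\frac{S_N}{N}\le\frac{2\bigl(A+M\sqrt{2D}+\Gamma_N\bigr)}{\alpha_f\gamma N}.
\end{equation}
In particular, if $\Gamma_N\le0$, then \eqref{eq:claim} holds, even with its last term divided by $\sqrt N$.
\end{theorem}

The condition $\Gamma_N\le0$ is an additional and restrictive hypothesis. It holds, for instance, when $\cL_L^{(t)}$ is the same function for all $t$. However, every hypothesis that restores convergence must control $\Gamma_N$.

\begin{corollary}[\textbf{Necessity of the Correction}]
\label{cor:iff}
In the setting of Theorem~\ref{thm:main},
\begin{equation}
\label{eq:iff}
\frac{\alpha_f\gamma}{2}S_N-2M\le\Gamma_N\le\frac{3\alpha_fK}{2}S_N+2M .
\end{equation}
Hence $S_N/N\to0$ if and only if $\Gamma_N/N\to0$. Likewise, $S_N$ is bounded if and only if $\Gamma_N$ is, and then $\Pr(e^{(t)}\ge\delta)\to0$.
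\end{corollary}

When only the last layer moves, the gap can be replaced by a condition on the gradients of two independent samples.

\begin{corollary}[\textbf{Convergence under Gradient Alignment}]
\label{cor:align}
Let Assumptions \ref{as:relu}--\ref{as:gradient} hold, with layers $1,\dots,L-1$ held fixed. Suppose that, for some $\kappa\in(0,1]$ and all $t$,
\begin{equation}
\label{eq:align}
\E\bigl[I^{(t)}\nabla\cL_L^{(t+1)}(\bth_L^{(t)})^\top\bu^{(t)}\bigr]\ge\kappa\,\E\bigl[I^{(t)}\|\bu^{(t)}\|^2\bigr].
\end{equation}
If $0<\alpha_f<\kappa/\rho_L$, then for every $N\ge1$,
\[
\frac{S_N}{N}\le\frac{2\bigl(A+M\sqrt{2D}\bigr)}{\alpha_f\kappa\gamma N}.
\]
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}
Bounded parameters and a gradient lower bound do not make the errors of LightTune rare, even without label noise or distribution shift. They do give the bound \eqref{eq:main}, and under them the error frequency vanishes exactly when the transfer gap is sublinear. These findings concern the guarantee in \cite{ali} and do not contradict its simulations. We leave open which conditions on the data and the initial model control the gap when all layers are updated.

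\appendices

\section{Verification of the Counterexamples}
\label{app:false}
This appendix proves Theorem~\ref{thm:false}. Since $T=9$, for $p\ge0$ we have
\[
\varphi_+'(p)=4p(p^2-11),\qquad\varphi_-'(p)=4p(p^2-7).
\]
Since $B_h\ge B_\theta>3$, \eqref{eq:rho} shows that every admissible learning rate satisfies
\begin{equation}
\label{eq:eta}
\eta:=\frac{\alpha_f}{M_L}<\frac{1}{8\cdot38\cdot16}=\frac1{4864}.
\end{equation}
In both examples, Assumptions \ref{as:relu} and \ref{as:data} and the input bound hold by construction, and $e^{(t)}\ge\delta$ exactly when the prediction is wrong.

\subsection{One Neuron}
\begin{proof}[Proof of Theorem~\ref{thm:false}(a)]
Let the only feature be $x=0$, and let the label be uniform on $\{-1,1\}$. The neuron has parameters $(0,w,b)$, initially $(0,0,3)$. Its first coordinate never changes. For label $y$, its input is $(0,y,1)$ and its pre-activation is $p_y=b+wy$.

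1) \textbf{Bounded parameters.} The two inputs are orthogonal and have squared norm $2$. An update therefore replaces each $p=p_y$ by $p'=p-8\eta p(p^2-c)$, where $c=11$ for the true label and $c=7$ for the other. Equivalently,
\[
p'-\sqrt c=(p-\sqrt c)\bigl(1-8\eta p(p+\sqrt c)\bigr).
\]
For $p\in J=[\sqrt7,\sqrt{11}]$, the last factor lies in $[1-176\eta,1]\subset[0,1]$, so $p'$ lies between $p$ and $\sqrt c$. Both pre-activations start at $3$, and hence stay in $J$. Thus $w^2+b^2=(p_1^2+p_{-1}^2)/2\le11$, and Assumption~\ref{as:bounded} holds.

2) \textbf{Gradient lower bound.} If the true label $y$ is not predicted, then $p_y^2\le p_{-y}^2$. The numbers $11-p_y^2$ and $p_{-y}^2-7$ then sum to at least $4$, so their squares sum to at least $8$. Consequently,
\begin{align*}
\|\bu^{(t)}\|^2&=32\bigl[p_y^2(11-p_y^2)^2+p_{-y}^2(p_{-y}^2-7)^2\bigr]\\
&\ge32\cdot7\cdot8,
\end{align*}
and Assumption~\ref{as:gradient} holds with $\gamma=1792$.

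3) \textbf{The two sides of \eqref{eq:claim}.} The true label is a fair coin independent of the prediction, so every error probability is $1/2$. Since $\varphi_+(p)+\varphi_-(p)=2(\sigma(p)^2-9)^2$, every parameter vector satisfies
\[
R(\bth)=(\sigma(p_1)^2-9)^2+(\sigma(p_{-1})^2-9)^2\ge0,
\]
with equality at the initial model. Hence $A=D=0$, and \eqref{eq:claim} reads $1/2\le0$.
\end{proof}

\subsection{Deep Networks with Noise-free Labels}
\begin{proof}[Proof of Theorem~\ref{thm:false}(b)]
Let $\mathcal Y=\{0,1\}$. The first feature $x$ is uniform on $\{0,1\}$, all other features are zero, and the true label is $x$. With $c=\sqrt{11}-\sqrt7$, the first neuron of layer $1$ computes $h=\sigma(cx+\sqrt{11}\,y-c)$, which takes the following values.
\[
\begin{array}{c|cc}
 & \text{positive sample} & \text{negative sample}\\ \hline
x=1 & \sqrt{11} & 0\\
x=0 & 0 & \sqrt7
\end{array}
\]
In layers $2,\dots,L-1$, the first neuron copies $h$, using weight $1$ and bias $0$. The first neuron of layer $L$ computes $\sigma(wh+b)$, initially with $(w,b)=(0,3)$. All other parameters are zero.

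1) \textbf{Only $w$ and $b$ move.} Both $\varphi_\pm'$ vanish on $(-\infty,0]$, and $\varphi_+'(\sqrt{11})=\varphi_-'(\sqrt7)=0$. By the table, every gradient below layer $L$ is zero. In layer $L$, the zero neurons and the weights on zero inputs also have zero gradient.

2) \textbf{Bounded parameters.} We show that updates preserve the box
\[
|w|\le0.03,\qquad|b-3|\le0.1 .
\]
The last pre-activation is $b$ for label $0$ and $b+sw$ for label $1$, where $s=\sqrt{11}$ if $x=1$ and $s=\sqrt7$ if $x=0$. In the box, $|sw|\le0.1$, so both pre-activations lie in $[2.8,3.2]$. On this interval, $\varphi_+''=12p^2-44$ and $\varphi_-''=12p^2-28$ lie in $(0,95)$. Evaluating $\varphi_\pm'$ at the endpoints then gives
\begin{equation}
\label{eq:range}
-42\le\varphi_+'\le-9,\qquad9\le\varphi_-'\le42 .
\end{equation}
An error with $x=1$ requires $w\le0$ and adds $-\eta s\varphi_+'(b+sw)>0$ to $w$. An error with $x=0$ requires $w\ge0$ and adds $-\eta s\varphi_-'(b+sw)<0$. By \eqref{eq:eta}, either step has size at most $42\sqrt{11}\,\eta<0.03$, so $|w|\le0.03$ is preserved.

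In both cases, the new bias is
\[
b'=b-\eta\bigl(\varphi_+'(b)+\varphi_-'(b)+r\bigr),\qquad|r|\le95|sw|\le9.5 .
\]
Here $\varphi_+'(b)+\varphi_-'(b)=8b(b+3)(b-3)$, and $136\le8b(b+3)\le152<1/\eta$. Therefore
\[
|b'-3|\le0.1(1-136\eta)+9.5\eta\le0.1 .
\]
The box is thus invariant. Every neuron has squared norm at most $11+2c^2<16$, so Assumption~\ref{as:bounded} holds.

3) \textbf{Gradient lower bound.} By \eqref{eq:range}, the $w$-coordinate of $\bu^{(t)}$ has magnitude at least $9\sqrt7/M_L$. Assumption~\ref{as:gradient} holds with $\gamma=567/M_L^2$.

4) \textbf{The two sides of \eqref{eq:claim}.} The prediction is $1$ if $w>0$, is $0$ if $w<0$, and is a fixed label if $w=0$. It is independent of the current $x$, so it is wrong with probability $1/2$. On the other side, $D=0$, and $A$ is finite because the loss is at least $-8$.

5) \textbf{An error-free network exists.} If $M_1\ge2$, compute $\sigma(x+y-1)$ and $\sigma(1-x-y)$ in layer $1$, add them in layer $2$, and copy the sum through the remaining layers. The goodness $(x+y-1)^2$ is $1$ for $y=x$ and $0$ otherwise. Every neuron has norm at most $\sqrt3$.
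\end{proof}

\section{Convergence Analysis}
\label{app:main}

\subsection{Preliminary Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
By the Cauchy--Schwarz inequality, $\|\bm h_l\|\le\sqrt{M_l}B_\theta(\|\bm h_{l-1}\|+1)$, so $\|\bm h_l\|\le B_l$ by induction. The inputs $\ba_\pm$ of the last layer thus satisfy $\|\ba_\pm\|\le B_{L-1}+1\le B_h+1$, and $|\bvt_j^\top\ba_\pm|\le B_L\le B_h$ whenever $\|\bvt_j\|\le B_\theta$.

By \eqref{eq:phi}, $\varphi_\pm'$ is a cubic composed with the $1$-Lipschitz map $\sigma$. On $[-B_h,B_h]$, it is therefore Lipschitz with constant $\lambda=4(3B_h^2+T+2)$. The $j$-th block of $\nabla f$ is $M_L^{-1}\sum_\pm\varphi_\pm'(\bvt_j^\top\ba_\pm)\ba_\pm$. It depends only on $\bvt_j$ and is Lipschitz with constant $2\lambda(B_h+1)^2/M_L=\rho_L$.

Hence $\nabla f$ is $\rho_L$-Lipschitz on the convex set $\{\max_j\|\bvt_j\|\le B_\theta\}$. Integrating from $\bvt$ to $\bvt'$ gives \eqref{eq:taylor}. Since $\nabla f(\bm0)=\bm0$, we also get $\|\nabla f(\bvt)\|^2\le\rho_L^2\|\bvt\|^2\le K$.
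\end{proof}

\subsection{Convergence Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_t=\cL_L^{(t)}(\bth_L^{(t)})-\cL_L^{(t)}(\bth_L^{(t+1)})$.

1) \textbf{One update.} By Assumption~\ref{as:bounded}, \eqref{eq:taylor} applies to $\bth_L^{(t)}$ and $\bth_L^{(t+1)}$. Since $\alpha_f\rho_L<1$, it gives
\[
\tfrac12\alpha_fI^{(t)}\|\bu^{(t)}\|^2\le\Delta_t\le\tfrac32\alpha_fI^{(t)}\|\bu^{(t)}\|^2 .
\]

2) \textbf{Summation.} By the definition of the transfer gap, $\sum_{t=1}^N\E\Delta_t=\ell_1-\ell_{N+1}+\Gamma_N$. Using Assumption~\ref{as:gradient} on the left and $\|\bu^{(t)}\|^2\le K$ on the right, we obtain
\begin{equation}
\label{eq:sum}
\frac{\alpha_f\gamma}{2}S_N\le\ell_1-\ell_{N+1}+\Gamma_N\le\frac{3\alpha_fK}{2}S_N .
\end{equation}

3) \textbf{Endpoints.} Sample $N+1$ is independent of $\bth^{(N+1)}$, so $\ell_{N+1}=\E R(\bth^{(N+1)})\ge\cL_L^*$. Apply Lemma~\ref{lem:pinsker} to the initial loss as a function of the positive sample, averaged over the negative label and $\bth^{(1)}$. This gives $\ell_1\le\E_{\cD_1}[\cL_L^{(1)}(\bth_L^{(1)})]+M\sqrt{2D}$, and hence
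\begin{equation}
\label{eq:ends}
\ell_1-\ell_{N+1}\le A+M\sqrt{2D}.
\end{equation}
The left inequality of \eqref{eq:sum} and \eqref{eq:ends} prove \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Insert $|\ell_1-\ell_{N+1}|\le2M$ into \eqref{eq:sum} to get \eqref{eq:iff}. Both equivalences follow. If $S_N$ is bounded, then $\sum_t\Pr(e^{(t)}\ge\delta)$ converges, so its terms tend to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:align}]
Samples $t$ and $t+1$ have the same law, each is independent of $\bth^{(t)}$, and the lower layers are fixed. Thus $\E[\cL_L^{(t+1)}(\bth_L^{(t)})]=\ell_t$. Apply \eqref{eq:taylor} to $\cL_L^{(t+1)}$ between $\bth_L^{(t)}$ and $\bth_L^{(t+1)}$, and take expectations. By \eqref{eq:align} and Assumption~\ref{as:gradient},
\begin{align*}
\ell_t-\ell_{t+1}&\ge\alpha_f\Bigl(\kappa-\frac{\alpha_f\rho_L}{2}\Bigr)\E\bigl[I^{(t)}\|\bu^{(t)}\|^2\bigr]\\
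&\ge\frac{\alpha_f\kappa\gamma}{2}\Pr(e^{(t)}\ge\delta).
\end{align*}
Summing over $t\le N$ and using \eqref{eq:ends} completes the proof.
\end{proof}

\end{document}
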